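\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Optimal rates for the global minimization of infinite-time averages of deterministic systems with well-conditioned shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of globally minimizing, over $n$ design parameters, an infinite-time average of a deterministic simulation. Algorithms such as $\alpha$-DOGS treat the averaging error as noise. In that model, at finite smoothness, the worst-case regret after $N$ timesteps is polynomially larger than $N^{-1/2}$, the error of one measurement which uses the whole budget. We show that the deterministic problem is easier. Suppose that the state has dimension $D$, that the timestepper and its output are $C^{s+1}$ for an integer $s\ge1$, that the shadowing problem is polynomially conditioned, and that the initial distribution is rapidly forgotten. With $N$ calls to the timestepper at freely chosen states, the optimal worst-case expected regret is then $N^{-\gamma}$ up to logarithmic factors, where $\gamma=\min\{s/n,\,(2s+D)/(2n+2D)\}$. Up to such factors, global minimization thus costs no more than one measurement exactly when $n\le2s$. For large $D$, no algorithm which only observes independent, randomly started trajectories achieves this. For $C^\infty$ systems with available Jacobians, a moment bound on the condition number can replace the uniform bound, and gives regret $N^{-1/2+\varepsilon}$. This applies to the two-parameter Lorenz system near its classical parameter values.
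\end{abstract}

\section{Introduction}

In this paper, we determine how many timesteps are needed to minimize the infinite-time average of a deterministic system,
\begin{equation}\label{eq:problem}
f(x)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N g(x,u_k),\qquad u_{k+1}=\Phi(x,u_k),\qquad x\in L=[0,1]^n .
\end{equation}
The state $u_k$ lies in the torus $\T^D=\mathbb R^D/\mathbb Z^D$, and $\Phi$ is given by its lift to $\mathbb R^D$. A system with a bounded trapping region in $\mathbb R^D$ takes this form after a cutoff and a rescaling. A \emph{call} supplies a pair $(x,u)$ and receives $\Phi(x,u)$ and $g(x,u)$. The cost of an algorithm is its number of calls; other arithmetic is exact and is not counted. The \emph{regret} of its output $\hat x$ is $f(\hat x)-\inf_Lf$.

Beyhaghi, Alimo and Bewley \cite{BAB} designed $\alpha$-DOGS for problems of this kind. Their starting point is that finite averages at neighboring designs have essentially unrelated errors, so that each must be treated as a separate noisy measurement. As a benchmark they introduced the \emph{reference error}, of order $N^{-1/2}$, which results when all $N$ samples are spent at one design. On their test functions the regret came close to this value. This raises the question of whether global optimization can be \emph{guaranteed} to cost as little as one measurement.

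One class of earlier results concerns the noise model, in which the algorithm sees $f(x)$ plus independent noise. There the answer is negative. For functions with $s$ bounded derivatives, the minimax regret is $N^{-s/(2s+n)}$ up to logarithms \cite{WBS,PTPK}. Accuracy $\epsilon$ thus costs about $\epsilon^{-2}\cdot\epsilon^{-n/s}$, the product of the costs of measuring and of searching. Faster rates are known under conditions on the sublevel sets of $f$ \cite{BMSS,WBS,MG}.

A second class of methods uses the dynamics to compute derivatives of $f$ at a single design. It includes Ruelle's response formula \cite{Ruelle}, least squares shadowing \cite{WHB}, and the algorithms of \cite{CW,Ni}. These methods are local, and do not determine the cost of global minimization.

A third class concerns integrals $\int g(x,u)\,du$ which depend on a parameter. For $g\in C^s$, Heinrich and Sindambiwe \cite{HS} showed that the optimal randomized rate of uniform approximation has the exponent
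\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac sn,\ \frac{2s+D}{2n+2D}\Big\}.
\end{equation}
This is the closest earlier work. We borrow its combination of a tabulated control variate with a multilevel expansion in $x$. Its bounds do not transfer to \eqref{eq:problem}, where the invariant measure is unknown, depends on $x$, and is usually singular. If one integrates over initial states instead, the derivatives of the integrand grow exponentially with time.

We prove the following results. The first two concern $C^{s+1}$ systems, for integer $s\ge1$, with polynomially conditioned shadowing and rapid forgetting (Assumptions \ref{a:smooth}--\ref{a:forget}). Nothing is assumed about the shape of $f$.
\begin{itemize}
\item[a.] The optimal worst-case expected regret is $N^{-\gamma}$, up to logarithms. The lower bound holds even for expanding maps with a fixed, known, analytic $g$. A simplified algorithm reaches accuracy $\epsilon$ with $\epsilon^{-2}+\epsilon^{-n/s}$ calls, up to logarithms, in every dimension $D$. The two costs which multiply in the noise model therefore add.
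\item[b.] If $D>16(s+1)^2/n$, every algorithm which only observes independent, randomly started trajectories misses the reference error by a power of $N$ in the worst case, even if it sees the whole state exactly. This includes $\alpha$-DOGS with random starts.
\item[c.] For $C^\infty$ systems with rapid forgetting and available Jacobians, a polynomial bound on the moment of order $2n$ of the condition number gives regret $N^{-1/2+\varepsilon}$. We verify the hypotheses for the two-parameter Lorenz family studied in \cite{BAB}, integrated exactly, on a small box around the classical parameters.
\end{itemize}
For example, with $s=2$ and $n=4$, the cost falls from $\epsilon^{-4}$ in the noise model to $\epsilon^{-2}$, up to logarithms.

The paper is organized as follows. Section \ref{sec:shadow} reviews least squares shadowing and the differentiation identity on which the algorithms rest. Section \ref{sec:alg} describes the main algorithm, and Section \ref{sec:analysis} bounds its regret. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:lorenz} treats the Lorenz system, and Section \ref{sec:concl} concludes.

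\section{Least squares shadowing over a finite interval}\label{sec:shadow}

In this section $\Phi(\lambda,u)$ is a $C^\infty$ family of maps of $\T^D$, with $\lambda$ in a box. Throughout, $m$ is the length of a run, and $a\lesssim b$ means $a\le Cm^Cb$. The constants $C,c>0$ may change from line to line, but never depend on $m$, $N$, or a mesh size. We write $a\asymp b$ if $cb\le a\le Cb$.

\begin{definition}\label{def:shadow}
For a path $\bu=(u_0,\dots,u_m)$, let
\[
G(\lambda,\bu)=\big(u_{k+1}-\Phi(\lambda,u_k)\big)_{0\le k<m},\qquad A=D_\bu G,\qquad A^+=A^T(AA^T)^{-1}.
\]
The path is an \emph{orbit} if $G=0$. Its \emph{condition number} is $\Lambda=\max\{1,\|A^+\|\}$.
\end{definition}

The matrix $A$ always has full row rank, and $A^+\mathbf b$ is the shortest solution of $v_{k+1}=D_u\Phi(\lambda,u_k)v_k+b_k$. Hence $V_i=-A^+\partial_{\lambda_i}G$ is the least squares shadowing direction of \cite{WHB}. For a smooth function $\varphi(\lambda,\bu)$, put
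\[
I[\varphi](\lambda)=\int_{\T^D}\varphi\big(\lambda,\text{orbit of }u_0\big)\,du_0,\qquad
\cD_i\varphi=\partial_{\lambda_i}\varphi+\dv_\bu(\varphi V_i).
\]
The next lemma is the classical rule for differentiating an integral over a level set (see, e.g., \cite{LRS}), applied to the set of orbits.

\begin{lemma}\label{lem:ibp}
$\partial_{\lambda_i}I[\varphi]=I[\cD_i\varphi]$.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth on $(\T^D)^m$. Since $AV_i=-\partial_{\lambda_i}G$, we have $\partial_{\lambda_i}[\psi(G)]=-V_i\cdot\nabla_\bu[\psi(G)]$. Integration by parts gives
\[
\partial_{\lambda_i}\int\varphi\,\psi(G)\,d\bu=\int(\cD_i\varphi)\,\psi(G)\,d\bu .
\]
The map $\bu\mapsto(u_0,G)$ is a volume-preserving diffeomorphism of $(\T^D)^{m+1}$. Integrating over an interval of $\lambda_i$, and letting $\psi$ tend to the unit mass at $0$, proves the claim.
\end{proof}

\begin{lemma}\label{lem:weights}
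Suppose that the derivatives of $\Phi$ of orders $1,\dots,j+1$ are bounded by a constant. Then the derivatives of $A^+$ in $(\lambda,\bu)$ of order $k\le j$ are $\lesssim\Lambda^{k+1}$. If, at some point, the derivatives of $\varphi$ of each order $k=0,\dots,j$ are at most $B\Lambda^k$, then at that point
\[
|\cD_{i_1}\cdots\cD_{i_j}\varphi|\lesssim B\Lambda^{2j}.
\]
\end{lemma}

\begin{proof}
The matrix $\Pi=\mathrm{Id}-A^+A$ is an orthogonal projection, and
\begin{align*}
\partial A^+&=-A^+(\partial A)A^++\Pi(\partial A)^T(A^+)^TA^+,\\
\partial\Pi&=-A^+(\partial A)\Pi-\Pi(\partial A)^T(A^+)^T .
\end{align*}
Each differentiation adds at most one factor $A^+$ or $(A^+)^T$. This gives the first bound, and the same bound for $V_i$. The expression $\cD_{i_1}\cdots\cD_{i_j}\varphi$ is a sum of $\lesssim1$ terms. Each is a product of one derivative of $\varphi$ and at most $j$ derivatives of components of the $V_i$, and the orders of these derivatives sum to $j$. Each term is thus $\lesssim B\Lambda^{2j}$.
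\end{proof}

These bounds involve $\Lambda$, but not the exponential growth of perturbations of the initial state.

\section{Optimization of a time average by shadowing regression}\label{sec:alg}

The algorithm makes many short runs at random designs. By Lemma \ref{lem:ibp}, each run gives unbiased estimates of the derivatives of order $s$ of a finite-time mean. These estimates are integrated to produce a regression $p$ on all of $L$. Two standard constructions are needed; they are given in Appendix A.

The first is a $C^\infty$ local interpolant $(\Phi_h,g_h)$ of $(\Phi,g)$, where the mesh size $h$ is a power of $1/2$. For $C^{s+1}$ data,
\begin{equation}\label{eq:interp}
\|\Phi_h-\Phi\|_{C^j}+\|g_h-g\|_{C^j}\le Ch^{s+1-j},\qquad 0\le j\le s+1 .
\end{equation}
Its value and derivatives at one point require $O(1)$ calls. Tabulating it everywhere requires $O(h^{-n-D})$ calls.

The second is a family of smoothing operators $S_\eta R(z)=\int_LK_\eta(z,x)R(x)\,dx$, for $0<\eta\le1$, of any prescribed integer order $q\ge1$. For smooth $R$,
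\begin{gather}
\|S_\eta R-R\|_\infty\le C\eta^q\|\nabla^qR\|_\infty,\label{eq:bias}\\
S_{\eta/2}R(z)-S_\eta R(z)=\sum_{i=1}^n\int_LW_{i,\eta}(z,x)\,\partial_{x_i}^qR(x)\,dx .\label{eq:detail}
\end{gather}
The kernels vanish for $|x-z|_\infty>\eta$, and satisfy $|K_\eta|\le C\eta^{-n}$ and $|W_{i,\eta}|\le C\eta^{q-n}$.

\begin{definition}\label{def:homotopy}
Fix a $C^\infty$ probability density $\nu$ on $\T^D$ for the initial state. For mesh sizes $\delta\le h$ and $t\in[0,1]$, let
\[
(\Phi^t,g^t)=(1-t)(\Phi_h,g_h)+t(\Phi_\delta,g_\delta),\qquad \varphi=\nu(u_0)\,g^t(x,u_m).
\]
Apply \S\ref{sec:shadow} to $\Phi^t$ with $\lambda=(x,t)$, and denote the resulting operators by $\cD_1,\dots,\cD_n,\cD_t$. Write $F_h(x)=I[\varphi](x,0)$ and $F_\delta(x)=I[\varphi](x,1)$. The mean output at time $m$ of the exact system, started from $\nu$, is denoted $F_0(x)$.
\end{definition}

\begin{algorithm}[ht]
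\caption{Shadowing regression with a budget of $N$ calls.}\label{alg:main}
\begin{algorithmic}[1]
\State Set $m=\lceil(\log N)^3\rceil$ and $q=s$. Choose powers of $1/2$ with $\delta\le\eta_*\le h$, $\delta\asymp N^{-1}$, $\eta_*\asymp N^{-1/n}$ and $h\asymp N^{-1/(n+D)}$, and an integer $M\asymp N/m$, so that Steps 2 and 3 each use at most $N/2$ calls.
\State Tabulate $(\Phi_h,g_h)$. This determines $F_h$.
\State Draw $M$ independent uniform triples $(x,u_0,t)\in L\times\T^D\times[0,1]$. For each, evaluate $w_0=\cD_t\varphi$ on the orbit of $u_0$ under $\Phi^t(x,\cdot)$. Also evaluate $w_i=\cD_i^s\varphi$, for $i=1,\dots,n$, with $t$ replaced by $1$.
\State Let $p(z)$ be $S_hF_h(z)$ plus the mean over the $M$ triples of
\[
Z(z)=K_h(z,x)\,w_0+\sum_{\eta_*<\eta\le h}\ \sum_{i=1}^nW_{i,\eta}(z,x)\,w_i,
\]
where $\eta$ runs over the powers of $1/2$.
\State Return a minimizer of $p$ over a Cartesian grid in $L$ of spacing $\asymp N^{-s}$.
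\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:free}
Algorithm \ref{alg:main} uses only values of $\Phi$ and $g$, since every derivative in it is taken of an interpolant. Computing $F_h$ requires no further calls, but may require much arithmetic. The \emph{table-free variant} avoids this. It omits Step 2 and the term $S_hF_h$, takes $h=1$ in Step 4, and uses $t=1$ and $w_0=\varphi$ in Step 3.
\end{remark}

\section{Analysis of shadowing regression}\label{sec:analysis}

Fix integers $n,D,s\ge1$, the density $\nu$, an open set $\Omega\supset\supp\nu$, and a constant $C_0\ge1$. In this section and the next, constants depend only on these data. Let $\mathcal S$ be the class of systems which satisfy the following assumptions.

\begin{assumption}\label{a:smooth}
$\Phi$ and $g$ are $C^{s+1}$ on $L\times\T^D$. The function $g$, and the derivatives of $\Phi$ and $g$ of orders $1,\dots,s+1$, are bounded by $C_0$.
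\end{assumption}

\begin{assumption}\label{a:cond}
For all $x\in L$ and $m\ge1$, every orbit of length $m$ which starts in $\Omega$ has $\Lambda\le\Lambda_m:=C_0m^{C_0}$.
\end{assumption}

\begin{assumption}\label{a:forget}
For all $x\in L$, the limit in \eqref{eq:problem} equals $f(x)$ for almost every $u_0\in\Omega$, and $|F_0(x)-f(x)|\le C_0e^{-\sqrt m/C_0}$ for all $m\ge1$.
\end{assumption}

\begin{remark}
Assumption \ref{a:cond} is a slow growth condition of the kind studied in \cite{Tikhomirov}. For expanding maps, and near uniformly hyperbolic attractors of maps, $\Lambda$ is bounded: one solves for the stable components forward in time and for the unstable components backward. For a timestep of a hyperbolic flow, the flow direction gives $\Lambda=O(m)$. Assumption \ref{a:forget} holds, at an exponential rate, for smooth compact families of expanding maps or transitive Anosov diffeomorphisms \cite{Baladi00,GL}. For flows it is an additional mixing hypothesis.
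\end{remark}

We first show that Assumption \ref{a:cond} passes to the interpolated systems, although their orbits soon separate from the exact ones.

\begin{lemma}\label{lem:robust}
There is a $c>0$ such that, if $\|\Phi'-\Phi(x,\cdot)\|_{C^1}\le c\,m^{-1/2}\Lambda_m^{-2}$, then every orbit $\bu$ of $\Phi'$ of length $m$ which starts in $\supp\nu$ has condition number at most $4\Lambda_m$ with respect to $\Phi'$.
\end{lemma}

\begin{proof}
Work with lifts, and let $G$ and $A$ refer to $\Phi(x,\cdot)$. Every initial segment $\bu^k=(u_0,\dots,u_k)$ satisfies $|G(\bu^k)|\le d:=c\Lambda_m^{-2}$. We show by induction that $\bu^k$ is within distance $2\Lambda_md$ of an exact orbit. This is clear for $k=0$.

Given such an orbit for $\bu^k$, extend it by one step. The extension is within $C\Lambda_md$ of $\bu^{k+1}$, and it starts in $\Omega$ if $c$ is small. The smallest singular value of $A$ there is at least $1/\Lambda_m$. Moreover, $A$ is Lipschitz in operator norm, with a constant independent of $k$. Thus, on the ball of radius $3\Lambda_md$ about $\bu^{k+1}$, this singular value is at least
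\begin{equation}\label{eq:sv}
1/\Lambda_m-C\Lambda_md\ge1/(2\Lambda_m).
\end{equation}
The solution of $\dot\bv=-A^+(\bv)G(\bu^{k+1})$ with $\bv(0)=\bu^{k+1}$ has speed at most $2\Lambda_md$ in this ball. It therefore exists up to time $1$. Since $G(\bv(\tau))=(1-\tau)G(\bu^{k+1})$, the path $\bv(1)$ is the required orbit.

At the last step, \eqref{eq:sv} holds at $\bu$ itself. Replacing $D_u\Phi$ by $D\Phi'$ changes $A$ by at most $1/(4\Lambda_m)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:surrogate}
Let $m=\lceil(\log N)^3\rceil$, with $N$ large, and let $\delta\le h\le CN^{-1/(n+D)}$ be any mesh sizes. On all orbits of $\Phi^t$,
\begin{equation}\label{eq:w}
|\cD_t\varphi|\lesssim h^s,\qquad |\cD_{i_1}\cdots\cD_{i_j}\varphi|\lesssim1\quad(0\le j\le s).
\end{equation}
Consequently, $\|F_h\|_{C^s}\lesssim1$ and $\|F_h-f\|_\infty\lesssim h^s+N^{-s}$.
\end{lemma}

\begin{proof}
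The quantities in \eqref{eq:w} vanish unless $u_0\in\supp\nu$. In that case $\Lambda\lesssim1$, by \eqref{eq:interp} and Lemma \ref{lem:robust}. The derivatives of $\Phi^t$ and $g^t$ up to order $s+1$ are bounded, so Lemma \ref{lem:weights} gives the second estimate.

For the first, the components of $\partial_tG$ are $(\Phi_h-\Phi_\delta)(x,u_k)$, which are $O(h^s)$ in $C^1$. Hence $V_t=-A^+\partial_tG$ and its first derivatives in $\bu$ are $\lesssim h^s$. The same bound holds for $\partial_t\varphi$, and thus for $\cD_t\varphi$.

Lemma \ref{lem:ibp} now gives $\|F_h\|_{C^s}\lesssim1$ and $\|F_\delta-F_h\|_\infty\lesssim h^s$. For fixed $m$, $F_\delta\to F_0$ as $\delta\to0$. Assumption \ref{a:forget} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For all large $N$ and every system in $\mathcal S$, the following hold with at most $N$ calls.
\begin{itemize}
\item[a.] Algorithm \ref{alg:main} has expected regret at most $C(\log N)^CN^{-\gamma}$, with $\gamma$ as in \eqref{eq:gamma}.
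\item[b.] Its table-free variant has expected regret at most $C(\log N)^CN^{-\min\{1/2,\,s/n\}}$.
\item[c.] The deterministic algorithm which minimizes $F_h$ after Step 2 has regret at most $C(\log N)^CN^{-s/(n+D)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part c follows from Lemma \ref{lem:surrogate}. For part a, Lemma \ref{lem:ibp} gives
\[
\E[w_0\mid x]=F_\delta(x)-F_h(x),\qquad \E[w_i\mid x]=\partial_{x_i}^sF_\delta(x).
\]
By \eqref{eq:detail}, the expectation of the sum over $\eta$ telescopes, so $\E\,p(z)=S_{\eta_*}F_\delta(z)$. In the table-free variant $\E[w_0\mid x]=F_\delta(x)$, and the same identity results. By \eqref{eq:bias}, and Lemma \ref{lem:surrogate} with both mesh sizes equal to $\delta$,
\[
|\E\,p(z)-f(z)|\lesssim\eta_*^s+\delta^s+N^{-s}\lesssim N^{-s/n}.
\]

Put $v=\max\{h^{s-n/2},\eta_*^{s-n/2}\}$. By \eqref{eq:w}, the part of $Z(z)$ at scale $\eta$ is $\lesssim\eta^{s-n}$ in absolute value and vanishes outside an event of probability $C\eta^n$. This includes the first term, at scale $h$. There are $O(\log N)$ scales, and $\eta^{-n}\le CN$ for each. Therefore
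\[
\E\,Z(z)^2\lesssim v^2,\qquad |Z(z)|\lesssim v\sqrt N .
\]
Apply Bernstein's inequality and a union bound over the $O(N^{sn})$ grid points. With probability at least $1-N^{-s}$, every grid point satisfies
\[
|p(z)-f(z)|\lesssim vN^{-1/2}+N^{-s/n}\lesssim h^{s-n/2}N^{-1/2}+N^{-s/n}.
\]
Also, $\|f-F_\delta\|_\infty\lesssim N^{-s}$ and $\|F_\delta\|_{C^1}\lesssim1$, so the minimum of $f$ on the grid exceeds $\inf_Lf$ by $\lesssim N^{-s}$. On the exceptional event the regret is at most $2C_0$. Substituting $h\asymp N^{-1/(n+D)}$ proves part a, and substituting $h=1$ proves part b.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that parts a and c of Theorem \ref{thm:upper} are sharp up to logarithms, and that observing trajectories is not enough. In this section $C_0$ is assumed to be sufficiently large, depending on $n,D,s$ and $\nu$.

The hard instances are perturbations of the doubling map. Let $h$ be a power of $1/2$, and index the cubes of side $h$ in $\T^D$ by $i\in\{0,\dots,h^{-1}-1\}^D$. For $b\in C_c^\infty((0,1)^D)$ and coefficients $\xi_i\in[0,1]$, define
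\begin{equation}\label{eq:T}
T_\xi(u)=2\big(u+a(u)\,e_1\big),\qquad a(u)=h^{s+1}\sum_i\xi_i\,b(u/h-i),
\end{equation}
where $e_1$ is the first coordinate vector. For small $h$ we have $\|(DT_\xi)^{-1}\|\le2/3$, and $D^2T_\xi$ is bounded uniformly. By the standard theory of expanding maps \cite{Baladi00}, $T_\xi$ has a smooth ergodic invariant density $\varrho_\xi$, and its transfer operator $\mathcal L_\xi$ satisfies
\begin{equation}\label{eq:mix}
\Big\|\mathcal L_\xi^k\psi-\varrho_\xi\int\psi\Big\|_{L^1}\le Ce^{-ck}\|\psi\|_{C^1},
\end{equation}
uniformly in $h$ and $\xi$. Solving the tangent equation backward from $v_m=0$ gives $\Lambda\le2$. Thus Assumptions \ref{a:cond} and \ref{a:forget} hold for these maps. Put
\[
H(\xi)=\int\sin(2\pi\,e_1\cdot u)\,\varrho_\xi(u)\,du .
\]

The next lemma, proved in Appendix B, shows that the dynamics amplify each bump by a factor $1/h$. The bound holds at every $\xi$, so no error from linearizing in $\xi$ will arise.

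\begin{lemma}\label{lem:bump}
There are a function $b$ and constants $c_1,c_2>0$ such that, for all small $h$, all $\xi$ and all $i$,
\[
c_1h^{s+D}\le\partial H/\partial\xi_i\le c_2h^{s+D}.
\]
\end{lemma}

We also use a standard testing bound, as in \cite{ACFS}. Let $P_0,P_1,\dots,P_J$ be laws of an algorithm's observations and random choices, and let $\hat\kappa\in\{1,\dots,J\}$ be its guess. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:test}
\frac1J\sum_{\kappa=1}^JP_\kappa(\hat\kappa=\kappa)\le\frac1J+\Big(\frac1{2J}\sum_{\kappa=1}^J\KL(P_0\|P_\kappa)\Big)^{1/2}.
\end{equation}
This is at most $1/2$ if $J\ge4$ and the divergences sum to at most $J/8$. Fix a function $\chi\in C_c^\infty((0,1)^n)$ with range $[0,1]$.

\begin{theorem}\label{thm:lower}
For large $N$, every randomized algorithm with at most $N$ calls has expected regret at least $c(N\log N)^{-\gamma}$ on some system in $\mathcal S$. Every deterministic algorithm with at most $N$ calls has regret at least $cN^{-s/(n+D)}$ on some system in $\mathcal S$. In both cases the system may be taken to consist of expanding maps, with $g=-\sin(2\pi\,e_1\cdot u)$.
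\end{theorem}

\begin{proof}
Divide $L$ into $J=h^{-n}$ cells of side $h$, with lower corners $h\kappa$. Given bits $\xi_{\kappa,i}\in\{0,1\}$, define, on cell $\kappa$,
\[
\Phi(x,\cdot)=T_{\chi(x/h-\kappa)\,\xi_\kappa},\qquad \xi_\kappa=(\xi_{\kappa,i})_i .
\]
This system lies in $\mathcal S$. By Lemma \ref{lem:bump}, the minimum of $f$ on cell $\kappa$ is $-H(\xi_\kappa)$. Each call depends on at most one bit, which we reveal to the algorithm.

Under $P_0$ let the bits be independent and fair. Under $P_\kappa$ let those of cell $\kappa$ instead have mean $1/2+\vartheta$, where $0<\vartheta\le1/4$. Monotone coupling and Lemma \ref{lem:bump} show that this raises $\E H(\xi_\kappa)$ by at least $\Delta=c_1\vartheta h^s$. By the bounded differences inequality, each $H(\xi_{\kappa'})$ deviates from its mean by more than $\Delta/3$ with probability at most $2\exp(-c\vartheta^2h^{-D})$. Suppose that
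\begin{equation}\label{eq:conditions}
\vartheta^2h^{-D}\ge C\log J\qquad\text{and}\qquad \vartheta^2N\le J/24,
\end{equation}
with $C$ large. By the first condition, with $P_\kappa$-probability at least $0.9$, every design outside cell $\kappa$ has regret at least $\Delta/3$.

A newly revealed bit contributes $-\frac12\log(1-4\vartheta^2)\le3\vartheta^2$ to the divergence for its own cell, and nothing to the others. By the chain rule, the divergences sum to at most $3\vartheta^2N\le J/8$. By \eqref{eq:test}, for some $\kappa$ the output misses cell $\kappa$ with $P_\kappa$-probability at least $1/2$. Some choice of bits therefore gives expected regret at least $0.4\,\Delta/3$.

There are two ways to satisfy \eqref{eq:conditions}. Taking $\vartheta=1/4$ and $h^{-n}\asymp N$ gives regret at least $cN^{-s/n}$. Taking $\vartheta^2=Ch^D\log J$ and $h^{-n-D}\asymp N\log N$ gives regret at least
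\[
ch^{s+D/2}\ge c(N\log N)^{-(2s+D)/(2n+2D)}.
\]
These prove the first claim.

For a deterministic algorithm, take $h^{-n-D}\asymp N$ with $h^{-n-D}\ge4N$, and run the algorithm with all bits zero. In at least half of the cells it sees at most half of the bits. Choose such a cell which does not contain the output, and set its unseen bits to $1$. The run is unchanged, and its regret is now at least $c_1h^s/2$.
\end{proof}

\begin{definition}
An algorithm is \emph{observational} if each call either starts a run at a design of its choice, from a fresh independent state with density $\nu$, or extends an earlier run by one step at the design of that run. It sees all states and outputs exactly.
\end{definition}

\begin{theorem}\label{thm:passive}
Let $r=s+1$. For large $N$, every observational algorithm with at most $N$ calls has expected regret at least
\[
c\,\big(N^{1+8r/D}\log N\big)^{-r/(2r+n)}
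\]
on some system in $\mathcal S$. If $D>16r^2/n$, this exceeds $N^{-1/2}$ by a power of $N$.
\end{theorem}

\begin{proof}
Divide $L$ into $J=\eta^{-n}$ cells of side $\eta$. Let $\{\theta_i\}$ be the partition of unity on $\T^D$ of mesh size $h$ from Appendix A. Take
\[
\Phi(x,u)=2u,\qquad g(x,u)=-\eta^r\chi(x/\eta-\kappa)+h^r\sum_i\zeta_i\theta_i(u),
\]
where the $\zeta_i$ are independent centered Gaussians of variance $c/\log N$. This defines $P_\kappa$; for $P_0$, omit the first term of $g$. Under $P_\kappa$, every design outside cell $\kappa$ has regret $\eta^r$.

Since $\Phi$ does not depend on $x$, we may generate $N$ runs of $N$ states in advance. The difference of any two of these states has density at most $\|\nu\|_\infty$. Indeed, states of different runs are independent, and within one run the difference is a nonzero integer multiple of $u_0$. Choose $h\asymp N^{-4/D}$ so that, with probability at least $0.9$, all the states are more than $2h$ apart in the maximum norm.

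Condition on such a set of states. No $\zeta_i$ enters two observations. The second term of $g$ thus acts as independent Gaussian noise of variance at least $ch^{2r}/\log N$, and the divergences in \eqref{eq:test} sum to at most $CN\eta^{2r}h^{-2r}\log N$. This is at most $J/8$ for a suitable $\eta$ with $\eta^{2r+n}\asymp h^{2r}/(N\log N)$.

For uniform $\kappa$, the output therefore misses cell $\kappa$ with probability at least $0.45$. If the constant in the variance is small, then with probability at least $0.9$ all $|\zeta_i|\le1$, in which case the system lies in $\mathcal S$. Hence some system in $\mathcal S$ gives expected regret at least $0.35\,\eta^r$, which is the stated bound.
\end{proof}

\section{Application to the Lorenz system}\label{sec:lorenz}

The Lorenz attractor contains an equilibrium, and is not uniformly hyperbolic. To treat it, we first replace Assumption \ref{a:cond} by a moment bound. In this section $\Phi$ is $C^\infty$, the Jacobian $D_u\Phi$ is available along each run, and constants may depend on the system.

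\begin{assumption}\label{a:moment}
For each $m$, a run of length $m$ from $u_0\in\Omega$ yields a statistic $y_m(x,u_0)$. Uniformly in $x\in L$, with $u_0$ drawn from $\nu$:
\begin{itemize}
\item[a.] $\E\Lambda^{2n}\lesssim1$.
\item[b.] $|\E y_m-f(x)|\le Ce^{-c\sqrt m}$.
\item[c.] Near each orbit $(x,\bu)$ starting in $\Omega$, $y_m$ agrees on orbits with a smooth function of $(x,\bu)$ whose derivatives of each order $j\ge0$, at that orbit, are at most $C_jm^{C_j}$.
\end{itemize}
\end{assumption}

Here $f$ may be any function which satisfies part b. Part c holds for $y_m=g(x,u_m)$, and for ordinary finite averages of a smooth $g$.

Lemma \ref{lem:weights} suggests that a run carries information about all designs within a distance of about $\Lambda^{-2}$. Algorithm \ref{alg:var} spreads each run over nearly that distance. Kernel estimates with one bandwidth per sample go back to \cite{BMP}; here the bandwidth is set by the dynamics.

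\begin{algorithm}[ht]
\caption{Shadowing regression with variable bandwidth, for a given $\varepsilon>0$.}\label{alg:var}
\begin{algorithmic}[1]
\State Set $m=\lceil(\log N)^3\rceil$, $M=\lfloor N/(m+1)\rfloor$, $\epsilon'=\varepsilon/(2n)$ and $q=\lceil1/\epsilon'\rceil$. Put $\eta_\ell=2^{-\ell}N^{-\epsilon'}$, and choose $\ell_*$ with $2^{n\ell_*}\asymp\sqrt N$.
\State Make $M$ independent runs of length $m$, with $x$ uniform and $u_0$ drawn from $\nu$. For each, compute $y_m$ and $Q=1+\operatorname{tr}((A^+)^TA^+)$. Put $\psi_\ell=\theta(\log_2Q-\ell)$, with $\theta$ as in Appendix A.
\State On a Cartesian grid of spacing $1/N$, let $p(z)$ be the mean over the runs of
\[
Z(z)=y_m\sum_{\ell=0}^{\ell_*}\psi_\ell\,K_{\eta_\ell}(z,x).
\]
\State Extend $p$ to $L$ by its value at a nearest grid point, and return a minimizer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:moment}
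Let $\Phi$ be $C^\infty$, let Assumption \ref{a:moment} hold, and let $\varepsilon>0$. For large $N$, with probability at least $1-1/N$, Algorithm \ref{alg:var} gives $\|p-f\|_\infty\le C_\varepsilon N^{-1/2+\varepsilon}$. Its expected regret is $O(N^{-1/2+\varepsilon})$.
\end{theorem}

\begin{proof}
Let $R_\ell=I[\nu y_m\psi_\ell]$ and $R=\sum_{\ell\le\ell_*}R_\ell$. We have $\sum_{\ell\ge0}\psi_\ell=1$ and $\Lambda^2\le Q\lesssim\Lambda^2$. Also, $\psi_\ell\ne0$ implies $2^{\ell-1}<Q<2^{\ell+1}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Prob(Q>2^{\ell-1}\mid x)\lesssim2^{-n\ell}.
\end{equation}
Together with parts b and c of Assumption \ref{a:moment}, this gives $\|R-f\|_\infty\lesssim N^{-1/2}$.

We next bound the derivatives of $R_\ell$. Write
\[
\cD_i\varphi=(\partial_{x_i}+V_i\cdot\nabla_\bu)\varphi+\varphi\dv_\bu V_i .
\]
The vector field in parentheses is tangent to $\{G=0\}$. Thus, on orbits, iterates of the $\cD_i$ depend only on the values of $\varphi$ on orbits, and may be computed with the local extensions of part c. By Lemma \ref{lem:weights}, the derivatives of $Q$ of order $k$ are $\lesssim\Lambda^{k+2}$. Those of $\log Q$, and hence those of $\nu y_m\psi_\ell$, are therefore $\lesssim\Lambda^k$. Lemmas \ref{lem:ibp} and \ref{lem:weights} yield
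\[
\|\nabla^jR_\ell\|_\infty\lesssim2^{\ell j},\qquad j\le q .
\]
By \eqref{eq:bias}, $\E Z(z)=\sum_{\ell\le\ell_*}S_{\eta_\ell}R_\ell(z)$ differs from $R(z)$ by $\lesssim N^{-\epsilon'q}\le1/N$.

At most two of the $\psi_\ell$ are nonzero on any run. Hence, by \eqref{eq:tail},
\[
\E Z(z)^2\lesssim\sum_{\ell\le\ell_*}\eta_\ell^{-n}2^{-n\ell}\lesssim N^{\varepsilon/2},\qquad |Z(z)|\lesssim N^{1/2+\varepsilon/2}.
\]
Bernstein's inequality gives $|p-R|\lesssim N^{-1/2+\varepsilon/2}$ on the whole grid, with the stated probability. This extends to $L$ because $\|\nabla R\|_\infty\lesssim\sqrt N$. Finally, the regret is bounded, and is at most $2\|p-f\|_\infty$.
\end{proof}

Consider now the Lorenz system, with the design parameters $x=(\rho,\beta)$ of \cite{BAB}:
\begin{equation}\label{eq:lorenz}
\dot X=10(Y-X),\qquad \dot Y=\rho X-Y-XZ,\qquad \dot Z=XY-\beta Z .
\end{equation}
Let $L$ be a small box around $(28,8/3)$, and let $\Phi$ be the time-one map. At the center of $L$, the eigenvalues at the origin are $\lambda_u\approx11.83$, $-8/3$, and approximately $-22.83$. We use three published facts. Their constants are uniform in $x$ once $L$ is small.

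\begin{itemize}
\item[(L1)] The classical attractor is singular hyperbolic \cite{Tucker,MPP}. It has a dominated splitting into a contracted line $E^s$ and an area-expanding plane $E^{cu}$ which contains the flow direction. The usual cone argument (see \cite[\S3]{AM}) gives the following. Fix any positive angle. If $L$, and a neighborhood $\Omega$ of a nonequilibrium point of the attractor, are small enough, then every trajectory $u(t)$ from $\Omega$ carries a line $E(t)$ and a plane $P(t)\ni\dot u(t)$, within that angle of continuous extensions of $E^s$ and $E^{cu}$. Both are invariant under the linearized flow $\Psi(t,t')$, and for $t\ge t'$,
\[
\|\Psi(t,t')|_{E(t')}\|\le C,\qquad |\det\Psi(t,t')|_{P(t')}|\ge c .
\]
\item[(L2)] There is a cross-section $\Sigma$ with uniformly $C^{1+\alpha}$ coordinates $(\xi,\xi')$, for some $\alpha>0$, whose return map is defined for $\xi\ne0$ \cite[\S2 and Lemma 3.3]{BMR}. The new value of $\xi$ depends only on $\xi$. Iterates of the return map contract the segments $\xi=\text{const}$ exponentially. The return time is $\tau=-\lambda_u(x)^{-1}\log|\xi|$ plus a uniformly $C^{1+\alpha}$ function. These objects depend continuously on $x$.
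\item[(L3)] The map of $\xi$ has a uniformly bounded invariant density. Iterates of H\"older probability densities converge to it exponentially in the supremum norm \cite[Proposition 4.1]{BMR}. It is the marginal of the physical measure $\mu_x$ of the return map, whose suspension is the physical measure of the flow. Thus the time average of $g$ from almost every nearby initial state is $\mu_x(\hat g)/\mu_x(\tau)$, where $\hat g$ is the integral of $g$ up to the next return.
\end{itemize}

By sliding along the flow, we take $\Sigma$ inside a fixed smooth transversal surface. In particular, $\tau\ge c$. Let $\Omega$ be a small neighborhood of a point of the attractor just upstream of the interior of $\Sigma$, and let $\nu$ be supported in $\Omega$. Write $t_0<t_1<\cdots$ for the crossing times and $\tau_k=t_{k+1}-t_k$. Then $t_0\le C$, and the first value of $\xi$ has a uniformly H\"older density. By (L2) and (L3), for all $k$,
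\begin{equation}\label{eq:return}
\Prob(\tau_k>t)\le Ce^{-11t},
\end{equation}
and the same bound holds under $\mu_x$.

\begin{lemma}\label{lem:lorenzcond}
If $L$ and $\Omega$ are small enough, then $\E\Lambda^4\le Cm^9$.
\end{lemma}

\begin{proof}
Use a norm in which the eigenvectors at the origin, for the classical parameters, are orthonormal. At the origin, $E^{cu}$ is spanned by the eigenvectors for $\lambda_u$ and $-8/3$. Take the angle in (L1), the box $L$, and an open ball $B$ about the origin to be small, with $B$ disjoint from $\Sigma$ and $\Omega$. By continuity, tangent solutions $v(t)\in P(t)$ then satisfy $\frac d{dt}\log|v|\ge-2.7$ while $u(t)\in B$.

Let $\tau_*=\max_{k\le Cm}\tau_k$. Every stay in $B$ which begins before time $m$ lasts at most $\tau_*+C$. Define break times by starting at $0$, waiting one unit of time, and then waiting until the trajectory is outside $B$. These divide $[0,m]$ into at most $m$ intervals. Within each, the backward linearized flow on $P$ has norm at most $\Theta=Ce^{2.7\tau_*}$.

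Take a unit vector in $P(t')$, with $t'\le m$, and transport it backward to $v(t)$. Since $\dot u$ is also a tangent solution, the area bound in (L1) gives $|\dot u(t)\wedge v(t)|\le C$ for $t\le t'$. At a break time $|\dot u|\ge c$, so $v=\sigma\dot u+v^\perp$ with $v^\perp\perp\dot u$ and $|v^\perp|\le C$. At the last break before $t'$, we have $|\sigma|\le C\Theta$. Across each earlier interval, $\sigma\dot u$ is carried to $\sigma\dot u$, while $v^\perp$ grows to at most $C\Theta$. So $\sigma$ changes by at most $C\Theta$ per interval, and $|v(t)|\le Cm\Theta$ for all $t\le t'$.

Split a forcing term as $b_j=b_j^E+b_j^P$ along $E(j+1)\oplus P(j+1)$. These projections are uniformly bounded. The tangent equation is solved by
\[
v_k=\sum_{j<k}\Psi(k,j+1)\,b_j^E-\sum_{k\le j<m}\Psi(k,j+1)\,b_j^P .
\]
Hence $\Lambda\le Cm^2\Theta$. By \eqref{eq:return}, $\E\Lambda^4\le Cm^8\sum_{k\le Cm}\E e^{10.8\,\tau_k}\le Cm^9$.
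\end{proof}

\begin{lemma}\label{lem:lorenzforget}
Let $g(x,u)$ be $C^\infty$, and let $k=\lfloor\sqrt m\rfloor$. Let $\zeta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Put
\[
y_m=\zeta(t_{k+1}/m)\int_{t_k}^{t_{k+1}}g(x,u(t))\,dt,
\]
with $y_m=0$ if $t_{k+1}=\infty$. Then parts b and c of Assumption \ref{a:moment} hold with $\mu_x(\hat g)$ in place of $f(x)$.
\end{lemma}

\begin{proof}
If $t_{k+1}\ge m$, then $y_m$ vanishes on all nearby orbits, by (L2). Otherwise, by transversality, each of $t_k$ and $t_{k+1}$ is locally a smooth function of $x$ and of the state at the preceding integer time, with bounded derivatives. The integral is a sum of $O(m)$ integrals over trajectory segments of bounded length, each starting at some $u_j$. This proves part c.

By \eqref{eq:return}, $\Prob(t_{k+1}>m/2)\le Ce^{-c\sqrt m}$. Since $|\hat g|\le C\tau$ has a bounded second moment, dropping the factor $\zeta$ changes $\E y_m$ by at most $Ce^{-c\sqrt m}$.

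By (L3), crossing number $\lfloor k/2\rfloor$ can be coupled to a point of law $\mu_x$ so that their $\xi$-coordinates agree, except with probability $Ce^{-ck}$. At crossing $k$, the coupled points then share their $\xi$-coordinate and are within $Ce^{-ck}$ of each other. By (L2) and Gronwall's inequality, their values of $\hat g$ differ by at most $Ce^{C\tau_k-ck}$. This is exponentially small in $k$ when $\tau_k\le c'k$, for a small $c'$. All the excluded events have exponentially small probability. The Cauchy--Schwarz inequality now gives part b.
\end{proof}

\begin{theorem}\label{thm:lorenz}
There is a box $L$ around $(28,8/3)$ with the following property. Let $f$ be the infinite-time average for \eqref{eq:lorenz} of a $C^\infty$ function $g(x,u)$, and let $\varepsilon>0$. For large $N$, exact integration of \eqref{eq:lorenz} and its linearization for a total time $N$ yields a function $p$ with
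\[
\|p-f\|_\infty=O(N^{-1/2+\varepsilon})
\]
with probability at least $1-2/N$. Its minimizer has expected regret $O(N^{-1/2+\varepsilon})$.
\end{theorem}

\begin{proof}
Here $n=2$. By Lemmas \ref{lem:lorenzcond} and \ref{lem:lorenzforget}, Theorem \ref{thm:moment} applies to $\mu_x(\hat g)$. Taking $g=1$, it also applies to $\mu_x(\tau)\ge c$, using the same runs. Truncate the second estimate below at $c$, and let $p$ be the quotient of the two estimates.
\end{proof}

Since the approximation is uniform on $L$, the regret bound extends to any Lipschitz function of finitely many such averages.

\section{Conclusions}\label{sec:concl}

The noise model overstates the cost of optimizing a deterministic simulation whose state can be set freely.
\begin{itemize}
\item[a.] Under Assumptions \ref{a:smooth}--\ref{a:forget}, the optimal regret exponent is $\gamma$ for randomized algorithms and $s/(n+D)$ for deterministic ones. The reference error of \cite{BAB} can be guaranteed, up to logarithms, exactly when $n\le2s$. It is beaten by a power of $N$ when $n<2s$.
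\item[b.] In the same class, for $D>16(s+1)^2/n$, no rule for allocating averaging time among independent, randomly started runs guarantees the reference error.
\item[c.] For $C^\infty$ systems under Assumption \ref{a:moment}, and for the two-parameter Lorenz system near its classical parameters, the reference error is attained up to a factor $N^\varepsilon$.
\end{itemize}

These results are asymptotic and count only timesteps. The constants depend on $n$ and $D$, the powers of $\log N$ have not been optimized, and no numerical performance is claimed. We have not proved a lower bound under Assumption \ref{a:moment}. Theorem \ref{thm:lorenz} does not cover the much larger parameter box used in the experiments of \cite{BAB}.

\section*{Appendix A: Interpolants and kernels}

Fix a nonnegative $\theta\in C_c^\infty((-1,1))$ with $\sum_{j\in\mathbb Z}\theta(t-j)=1$. Its rescaled tensor products form a partition of unity $\{\theta_i\}$, indexed by the nodes of a Cartesian grid of mesh size $h$.

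For each node in $L\times\mathbb R^D$, choose an adjacent grid cell in $L\times\mathbb R^D$, by a rule which does not depend on the $u$-coordinates. Let $\pi_i$ be the tensor-product polynomial, of degree $s$ in each variable, which interpolates $\Phi$ at $(s+1)^{n+D}$ equally spaced points of that cell. Put $\Phi_h=\sum_i\theta_i\pi_i$, and define $g_h$ likewise. Interpolation reproduces Taylor polynomials of degree $s$, so the derivatives of $\pi_i-\Phi$ of order $j\le s+1$ are $O(h^{s+1-j})$ on $\supp\theta_i$. The Leibniz rule gives \eqref{eq:interp}. The difference $\Phi_h-\Phi$ is periodic in $u$, so $\Phi_h$ defines a map of the torus.

For the kernels, take $k\in C_c^\infty((0,1/2))$ with integral $1$ and vanishing moments of orders $1,\dots,q$. Let $K(y)=\prod_ik(y_i)$. For $z\in L$, choose a diagonal sign matrix $O_z$ such that $z+O_z[0,1/2]^n\subset L$, and set
\[
K_\eta(z,x)=\eta^{-n}K\big(O_z(x-z)/\eta\big).
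\]
Taylor's formula gives \eqref{eq:bias}. The moments of $2k(2y)-k(y)$ of orders $0,\dots,q$ vanish, so it is the $q$th derivative of a function in $C_c^\infty((0,1/2))$. Changing one factor at a time, we obtain
\[
2^nK(2y)-K(y)=\sum_i\partial_i^qW_i(y),\qquad W_i\in C_c^\infty((0,1/2)^n).
\]
Integration by parts gives \eqref{eq:detail}, with $W_{i,\eta}(z,x)=(-(O_z)_{ii})^q\,\eta^{q-n}\,W_i(O_z(x-z)/\eta)$.

\section*{Appendix B: Proof of Lemma \ref{lem:bump}}

Write $h=2^{-\ell}$, $T=T_\xi$, $\varrho=\varrho_\xi$, and $\phi(u)=\sin(2\pi\,e_1\cdot u)$. The linear response formula for smooth expanding maps (see \cite{Baladi18}) reads
\[
\partial_{\xi_i}H=\sum_{k\ge0}\int\nabla(\phi\circ T^k)(Tu)\cdot\partial_{\xi_i}T(u)\,\varrho(u)\,du .
\]
By \eqref{eq:T}, $\partial_{\xi_i}T=2h^{s+1}b(u/h-i)\,e_1$ and $DT\,e_1=2(1+\partial_1a)\,e_1$. Substitute $u=h(i+y)$, let $\omega(y)$ be the value of $\varrho/(1+\partial_1a)$ at this point, and integrate by parts. This gives
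\begin{equation}\label{eq:series}
\partial_{\xi_i}H=h^{s+D}\sum_{k\ge1}B_k,\qquad
B_k=-\int\phi\big(T^k(h(i+y))\big)\,\partial_1(b\omega)(y)\,dy .
\end{equation}

\emph{The unperturbed sum.} Take $b(y)=(\pi2^{j_0})^{-1}\cos(2\pi2^{j_0}y_1)\,\chi_0(y)$, where $\chi_0\in C_c^\infty((0,1)^D)$ has integral $1$ and $j_0$ is a large integer. For $\xi=0$ we have $\omega=1$. With $j=k-\ell$, the terms of \eqref{eq:series} are then
\[
B_k^0=2^{j-j_0+1}\int\cos\big(2\pi2^j(i_1+y_1)\big)\cos(2\pi2^{j_0}y_1)\,\chi_0(y)\,dy .
\]
Two integrations by parts show that this is $1+O(4^{-j_0})$ for $j=j_0$, and $O(2^{j-j_0}4^{-\max(j,j_0)})$ otherwise. Fix $j_0$ so that $\sum_kB_k^0\in[1/2,2]$ for all $\ell$ and $i$.

\emph{The density.} The density $\varrho$ is the limit of $\mathcal L_\xi^k1$. This function is a sum of terms $2^{-kD}\prod_{j=1}^k(1+\partial_1a\circ\psi_j)^{-1}$, where $\psi_j$ is an inverse branch of $T^j$. The first two derivatives of $\psi_j$ are $O((2/3)^j)$. The logarithm of each term thus has first derivatives $O(h^{s-1})$ and second derivatives $O(h^{s-2})$. It follows that
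\[
|\nabla\varrho|\le Ch^{s-1}\varrho,\qquad|\nabla^2\varrho|\le Ch^{s-2}\varrho .
\]
Since $s\ge1$ and $\int\varrho=1$, we have $c\le\varrho\le C$. Hence $\omega=\omega_0+O(h^s)$ in $C^2([0,1]^D)$, for a constant $\omega_0\in[c,C]$.

\emph{Early terms.} For $k\le\ell$, the map $y\mapsto T^k(h(i+y))$ has Lipschitz constant at most $2^{k-\ell}(1+Ch^s)^k\le C2^{k-\ell}$. As $\partial_1(b\omega)$ has integral zero, $|B_k|\le C2^{k-\ell}$.

\emph{Late terms.} The lifted map $Y(y)=T^\ell(h(i+y))$ satisfies $DY=\mathrm{Id}+O(\ell h^s)$ and
\[
\|D^2Y\|\le C\sum_{j<\ell}2^{\ell-j}h^{s-1}(2^jh)^2\le Ch^{s-1}\le C .
\]
It therefore pushes $\partial_1(b\omega)$ forward to a function on $\T^D$ with integral zero and bounded $C^1$ norm. By \eqref{eq:mix}, $|B_k|\le Ce^{-c(k-\ell)}$ for $k\ge\ell$. Both tail bounds also hold for $B_k^0$.

\emph{Comparison.} For the lifts, $|T^ku-2^ku|\le C2^kh^{s+1}$. Thus $|B_k-\omega_0B_k^0|\le C2^{k_0}h^s$ whenever $|k-\ell|\le k_0$. Choose first $k_0$ large and then $h$ small, so that
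\[
\Big|\sum_kB_k-\omega_0\sum_kB_k^0\Big|\le\omega_0/4
\]
for all $\xi$ and $i$. Then $\sum_kB_k\in[\omega_0/4,\,3\omega_0]$, and \eqref{eq:series} proves the lemma. \qed

\end{document}
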